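# SHARP BOUNDS ON THE NUMBER OF HARMONICS IN THE LIMIT THEOREM FOR THE INTEGRATED SQUARED ERROR OF A TRIGONOMETRIC SERIES REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nadaraya's limit theorem for the integrated squared error of a projection regression estimator with $N$ harmonics requires $N^2\ln N/n\to0$. We determine how large $N=O(n)$ can be if his normalization is kept and the centering may not depend on the regression function. The design density is positive and continuously differentiable with minimum $m$, and the errors have a finite fourth moment. For a quantile design the threshold is $2\pi mn$, with a corrected variance when $N/n$ does not tend to zero. If the errors are not of constant modulus, no real weights in the estimator pass this threshold. For a random design the original weights fail at order $n^{4/5}$, and the threshold for the best nonnegative weights is $4\pi mn/\ln n$.

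2020 *Mathematics Subject Classification.* 62G08, 62G20, 60F05, 65D32.

Suppose that we observe

$$Y_i=\mu(x_i)+\varepsilon_i,\quad i=\overline{1,n},\tag{1}$$

where $-\pi=x_0<x_1<\dots<x_n\le\pi$. The errors are independent and identically distributed, with $E\varepsilon_1=0$, $E\varepsilon_1^2=\sigma^2>0$ and $E\varepsilon_1^4<\infty$. The unknown $\mu$ belongs to the class $\mathcal M$ of $2\pi$-periodic functions with bounded derivatives up to the second order.

Fix a positive continuously differentiable density $p$ on $[-\pi,\pi]$, with distribution function $F$ and minimum $m$. The design is called *regular* if $F(x_i)=i/n$. It is called *random* if the $x_i$ are the order statistics of a sample from $p$, independent of the errors.

We consider the estimators

$$\mu_{nN}(x)=\sum_{j=1}^nw_jY_jK_N(x-x_j),\qquad K_N(u)=\frac1{2\pi}\sum_{|k|\le N}e^{iku}.\tag{2}$$

The weights $w_j$ may depend on $N$, $p$ and the design, but not on $\mu$ or the $Y_i$. Throughout, $N\to\infty$ and $N=O(n)$. Put

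$$T_{nN}=\frac n{2\pi(2N+1)}\int_{-\pi}^\pi[\mu_{nN}(x)-\mu(x)]^2dx.$$

The usual weights are the spacings $\Delta_j=x_j-x_{j-1}$ of Priestley and Chao [1]; the mean error of the resulting estimator is studied in [2]. For these weights and a regular design, Nadaraya [3, Theorem 2] proved that

$$\sqrt{2N+1}\,(T_{nN}-\theta_1)\xrightarrow{d}\mathcal N(0,\theta_2),\qquad
\theta_1=\frac{\sigma^2}{(2\pi)^2}\int_{-\pi}^\pi\frac{dx}{p},\quad
\theta_2=\frac{\sigma^4}{4\pi^3}\int_{-\pi}^\pi\frac{dx}{p^2},\tag{3}$$

provided that $N^2\ln N/n\to0$ and $n\ln^2N/N^{9/2}\to0$.

The stochastic part of $T_{nN}$ is a quadratic form in the errors, and general theorems such as de Jong's [4] give its normality in a much wider range. What limits $N$ is the bias. The estimator computes Fourier coefficients by a quadrature rule with nodes $x_j$, and this rule fails at high frequencies. We know of no earlier result that locates the failure.

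Our aim is to locate it, both for the spacings and for other weights. We say that the limit theorem *breaks down at $\mu$* if there is no centering $a_n$, even one depending on the design, for which $\sqrt{2N+1}\,(T_{nN}-a_n)$ is bounded in probability under each of the regression functions $0$, $\mu$ and $-\mu$. This excludes every statement of the form (3), whatever its constants.

At the lower end, the exact condition for a regular design turns out to be

$$\liminf_{n\to\infty}Nn^{-2/9}>0.\tag{4}$$

At the upper end, Theorem 1 gives the threshold $2\pi mn$ for a regular design. The spacings attain it, and no real weights pass it if $E\varepsilon_1^4>\sigma^4$. A random design is known to double the variance of estimators with spacing weights [5]; Theorem 2 shows that it also lowers their threshold to the order $n^{4/5}$. Theorem 3 shows that the best nonnegative weights restore the variance $\theta_2$ and have the threshold $4\pi mn/\ln n$.

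The last result depends on positive quadrature with scattered nodes. It is known that gaps below a small multiple of $1/N$ suffice for an exact positive rule [6], and that gaps of at most about $2\pi/N$ are necessary, by the argument of Yudin [7]. For random nodes these facts give the order $n/\ln n$ but not the constant, which we obtain in the Corollary.

Below, $[-\pi,\pi]$ is identified with the circle, and integrals without limits are taken over it. We write $\|\cdot\|$ for the $L_2$ norm, $S_N$ for the Fourier partial sum, $D$ for the variance and $|I|$ for Lebesgue measure. "Polynomial" means real trigonometric polynomial. The letter $C$ stands for positive constants that need not be the same. We use Bernstein's inequality in $L_1$ and $L_2$, and the bound $|K_N(u)|\le CN/(1+N|u|)$ for $|u|\le\pi$ (see [8]).

Denote

$$Q_{ij}=\frac{n\,w_iw_jK_N(x_i-x_j)}{2\pi\sqrt{2N+1}},\qquad
\xi_n=\sum_{i,j}Q_{ij}\varepsilon_i\varepsilon_j-\sigma^2\sum_jQ_{jj},$$

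$$\theta_{1n}=\frac{\sigma^2n}{(2\pi)^2}\sum_jw_j^2,\qquad
r_N=\sum_jw_j\mu(x_j)K_N(\cdot-x_j)-S_N\mu,$$

$$b_n=\frac{n\,\big(\|r_N\|^2+\|\mu-S_N\mu\|^2\big)}{2\pi\sqrt{2N+1}},\qquad
\zeta_n=\frac{n}{\pi\sqrt{2N+1}}\sum_jw_j\varepsilon_jr_N(x_j),$$

and let $\omega_n$ be the measure with mass $nw_j^2$ at $x_j$. Expanding the square gives

$$\sqrt{2N+1}\,(T_{nN}-\theta_{1n})=\xi_n+\zeta_n+b_n.\tag{5}$$

Replacing $\mu$ by $-\mu$ changes only the sign of $\zeta_n$, and $\zeta_n=b_n=0$ for $\mu=0$. Hence *the limit theorem breaks down whenever $b_n$ is not bounded in probability*.

Since $\mu''\in L_2$, we have $\|\mu-S_N\mu\|=o(N^{-2})$, so under (4) this term contributes $o(1)$ to $b_n$. The other term is a quadrature error: for every polynomial $t$ of degree at most $N$,

$$\int t\,r_N=\sum_jw_jt(x_j)\mu(x_j)-\int t\mu.\tag{6}$$

Finally, given the design,

$$D\xi_n=2\sigma^4\sum_{i\ne j}Q_{ij}^2+(E\varepsilon_1^4-\sigma^4)\sum_jQ_{jj}^2.\tag{7}$$

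The first two lemmas treat the stochastic part by standard methods.

**Lemma 1.** *The squares of the variables $\sum a_{ij}\varepsilon_i\varepsilon_j-\sigma^2\sum a_{jj}$, where $(a_{ij})$ ranges over all finite symmetric matrices with $\sum a_{ij}^2\le1$, are uniformly integrable.*

*Proof.* Two applications of Burkholder's inequality show that $\sum_j\varepsilon_j\sum_{i<j}a_{ij}\varepsilon_i$ has a bounded fourth moment. In the diagonal part, split $\varepsilon_j^2-\sigma^2$ into a bounded centered variable and a centered variable of arbitrarily small variance. The first gives a sum with bounded fourth moment, and the second a sum with arbitrarily small second moment. $\square$

**Lemma 2.** *Let the design and the weights be nonrandom, and suppose that*

$$\omega_n(I)\le C/N\quad\text{for every arc }I\text{ of length }1/N.\tag{8}$$

(a) *If $D\xi_n\to s^2$ and $b_n\to b<\infty$, then (5) converges in distribution to $\mathcal N(b,s^2)$.*

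(b) *Suppose that, for a bounded function $q\ge0$ and some partitions of the circle into arcs $I$ of maximal length $o(1/N)$,*

$$\sum_I\Big|\omega_n(I)-\int_Iq\Big|\to0.\tag{9}$$

*Then $D\xi_n\to\frac{\sigma^4}{4\pi^3}\int q^2$.*

*Proof.* (a) Let $L=\lceil\sqrt{2\pi N}\rceil$. Divide the circle into $L^2$ equal cells, grouped into $L$ blocks of $L$ consecutive cells. By (8), two cells whose numbers differ cyclically by $k$ contribute at most $C/(N(1+k^2))$ to $\sum Q_{ij}^2$. Thus each block contributes at most $C/L$, and all pairs in different blocks together contribute at most $CL\ln L/N\to0$.

Up to a term tending to zero in mean square, $\xi_n$ is therefore a sum of $L$ independent centered forms $\xi_{nl}$. The variables $L\xi_{nl}^2$ are uniformly integrable by Lemma 1. Lindeberg's theorem gives $\xi_n\xrightarrow{d}\mathcal N(0,s^2)$.

On a cell $I$ we have $\sup_If^2\le2|I|^{-1}\int_If^2+2|I|\int_If'^2$. Hence every measure $\omega$ satisfying (8) obeys

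$$\int f^2d\omega\le C\big(\|f\|^2+N^{-2}\|f'\|^2\big).\tag{10}$$

Taking $f=r_N$ gives $E\zeta_n^2\le CnN^{-1}\|r_N\|^2\le Cb_nN^{-1/2}\to0$.

(b) For $f(x)=K_N^2(x-y)$,

$$\Big|\int f\,d\omega_n-\int fq\Big|\le\sum_I\sup_If\cdot\Big|\omega_n(I)-\int_Iq\Big|+C\max_I|I|\int|f'|.$$

The last term is $o(N)$, because $\int|f'|\le CN^2$. The integral of $\sup_If$ in $y$, with respect to either $\omega_n$ or $q\,dy$, is at most $CN$. So in $\iint K_N^2(x-y)\,d\omega_n\,d\omega_n$ we may replace $\omega_n$ by $q\,dx$ in both variables, with error $o(N)$. Fejér's theorem now gives $\sum_{i,j}Q_{ij}^2\to(8\pi^3)^{-1}\int q^2$.

Also $\sum_jQ_{jj}^2\le CN\sum_I\omega_n(I)^2\to0$, by (8) and (9). It remains to use (7). $\square$

For a random design we apply Lemma 2 conditionally. Passing to subsequences shows that it is enough for its hypotheses to hold in probability.

**Theorem 1.** *Let the design be regular.*

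(i) *Let $w_j=\Delta_j$, let (4) hold, and let $N/n\to c\in[0,2\pi m)$. Then for every $\mu\in\mathcal M$*

$$\sqrt{2N+1}\,(T_{nN}-\theta_1)\xrightarrow{d}\mathcal N(0,\theta_2(c)),$$

*where $\theta_2(0)=\theta_2$ and, for $c>0$,*

$$\theta_2(c)=\theta_2+\frac{c\,(E\varepsilon_1^4-3\sigma^4)}{8\pi^4}\int\frac{dx}{p^3}+\frac{\sigma^4}{2\pi^3}\int\Big(1-\frac{\pi p}c\Big)_+\frac{dx}{p^2}.$$

(ii) *If $N/n\to c\in(2\pi m,\infty)$ and $E\varepsilon_1^4>\sigma^4$, the limit theorem breaks down at $\mu\equiv1$ for every choice of real weights.*

(iii) *If (4) fails, there is $\mu\in\mathcal M$ at which it breaks down for every choice of real weights.*

In particular, (3) holds unchanged under (4) and $N=o(n)$. For normal errors it holds unchanged up to $c=\pi m$.

*Proof.* (i) We have $\Delta_j=(np(x_j))^{-1}+O(n^{-2})$. This gives (8), $\theta_{1n}=\theta_1+O(1/n)$, and $\Delta_{j+1}-\Delta_j=O(n^{-2})$.

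To bound $r_N$ we use the summation device of the Kusmin–Landau inequality [9]. For $|k|\le N$ put

$$d_k=\sum_j\Delta_j\mu(x_j)e^{-ikx_j}-\int\mu(x)e^{-ikx}dx,$$

so that $\|r_N\|^2=(2\pi)^{-1}\sum_{|k|\le N}|d_k|^2$. Replacing $\mu$ by $\mu(x_j)$ on each $(x_{j-1},x_j]$ changes the integral by $O(1/n)$. Therefore

$$d_k=\sum_j\mu(x_j)\Delta_j\psi(k\Delta_j)\big(e^{-ikx_j}-e^{-ikx_{j-1}}\big)+O(1/n),\qquad
\psi(z)=\frac1{1-e^{iz}}+\frac1{iz}.$$

The function $\psi$ is smooth on $(-2\pi,2\pi)$, and $|k|\Delta_j\le N/(mn)$ stays away from $2\pi$. So the coefficients $\mu(x_j)\Delta_j\psi(k\Delta_j)$ are $O(1/n)$ and their successive differences are $O(n^{-2})$. Abel summation gives $d_k=O(1/n)$ uniformly in $k$. Thus $\|r_N\|^2=O(N/n^2)$ and $b_n\to0$.

It remains to find the variance. If $c=0$, then (9) holds with $q=1/p$ for equal arcs of length of order $(nN)^{-1/2}$. If $c>0$, put $z(x)=c/p(x)$. For fixed $l$, uniformly in $j$ with $1\le j,j+l\le n$,

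$$\sqrt n\,Q_{j,j+l}=\frac1{2\pi^2\sqrt{2c}\;p(x_j)}\cdot\frac{\sin lz(x_j)}l+o(1),$$

where the last quotient means $z(x_j)$ for $l=0$. Moreover, $\sqrt n\,|Q_{ij}|\le C/(1+|l|)$ when $i$ and $j$ differ cyclically by $l$. By (7) and dominated convergence,

$$D\xi_n\to\frac1{8\pi^4c}\int\Big[2\sigma^4\sum_{l\ne0}\frac{\sin^2lz}{l^2}+(E\varepsilon_1^4-\sigma^4)z^2\Big]\frac{dx}p.$$

For $0\le z\le2\pi$ the series equals $z(\pi-z)+2\pi(z-\pi)_+$, so the limit is $\theta_2(c)$. Lemma 2 completes the proof of (i).

(ii) Suppose that there is no breakdown, and let $\xi_n'$ be an independent copy of $\xi_n$. The case $\mu=0$ shows that $\xi_n-\xi_n'$ is bounded in probability.

Put $s_n^2=\sum Q_{ij}^2$. If $s_n\to\infty$ along a subsequence, then $(\xi_n-\xi_n')/s_n$ tends to zero in probability, and hence in mean square by Lemma 1. This contradicts (7), since $E\varepsilon_1^4>\sigma^4$. So $s_n=O(1)$.

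The matrix $(Q_{ij})$ has rank at most $2N+1$, so its trace is at most $\sqrt{2N+1}\,s_n$. It follows that $n\sum w_j^2=O(1)$, and hence $\sum|w_j|=O(1)$.

Choose $c'\in(2\pi m,c)$ and a smooth function $\chi\ge0$ with $\int\chi=1$, supported in an interval inside $(-\pi,\pi)$ on which $2\pi p\le c'$. The function

$$f(x)=\chi(x)\big(1-\cos2\pi nF(x)\big),$$

extended periodically, vanishes at every $x_j$, and $\int f\to1$. Take an even Schwartz function $V$ whose Fourier transform equals $1$ on $[-c'/c,c'/c]$ and vanishes outside $(-1,1)$. Then

$$t(x)=\int_{\mathbb R}V(u)f(x-u/N)\,du$$

is a polynomial of degree at most $N$. For fixed $u$, uniformly in $x$,

$$f(x-u/N)-\chi(x)\big[1-\cos\big(2\pi nF(x)-2\pi p(x)u/c\big)\big]\to0.$$

Integrating against $V$ gives $\sup|t-f|\to0$. By (6) with $\mu\equiv1$, we get $\int t\,r_N\to-1$, while $\|t\|=O(1)$. Thus $\|r_N\|$ is bounded away from zero and $b_n\to\infty$, a contradiction.

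(iii) Choose $n_i$ such that the numbers $N_i=N(n_i)$ increase strictly and $n_iN_i^{-9/2}\ge8^i$. The function

$$\mu(x)=\sum_i2^{-i}(N_i+1)^{-2}\cos(N_i+1)x$$

belongs to $\mathcal M$, and $b_{n_i}\ge2^i/C$ for all weights. $\square$

The cancellation in part (i) comes from the slow variation of the spacings. A random design does not have this property.

**Theorem 2.** *Let the design be random and $w_j=\Delta_j$. If (4) holds and $Nn^{-4/5}\to c\in[0,\infty)$, then for every $\mu\in\mathcal M$*

$$\sqrt{2N+1}\,(T_{nN}-2\theta_1)\xrightarrow{d}\mathcal N\Big(\frac{c^{5/2}}{3\sqrt2\,\pi^2}\int\frac{\mu^2}{p^3}\,dx,\ 4\theta_2\Big).$$

*If $Nn^{-4/5}\to\infty$, the limit theorem breaks down at every $\mu\not\equiv0$.*

*Proof.* Consider a Poisson process of intensity $np$ on $[-\pi,\pi]$. It has exactly $n$ points with probability at least $1/(C\sqrt n)$, and on that condition it is the random design. We may therefore work with the Poisson process and discard any event of probability $o(n^{-1/2})$. Put $\ell=n^{-1}\ln^2n$, and discard the event that some interval of length $\ell$ is empty.

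Let $A^*(y)$ be the distance from $y$ to the nearest point on its left, with $-\pi$ counted as a point, and let $A=\min(A^*,\ell)$. Then $A(y)$ depends only on the process in $[y-\ell,y)$, and $P\{A(y)\ne A^*(y)\}\le e^{-mn\ell}$. For $0<u<y+\pi$ we have $P\{A^*(y)>u\}=e^{-n(F(y)-F(y-u))}$. Hence, uniformly in $y\ge-\pi+\ell$,

$$EA(y)=\frac1{np(y)}+O(n^{-2}),\qquad DA^*(y)=\frac{1+o(1)}{n^2p^2(y)}.\tag{11}$$

We first examine the weights. Since $\Delta_j^2=2\int_{x_{j-1}}^{x_j}A$, every interval $I$ satisfies $\omega_n(I)=2n\int_IA+O(n\ell^2)$. If $|I|\ge\ell$, cut $I$ into pieces of length between $\ell$ and $2\ell$, and apply Hoeffding's inequality separately to the odd and the even pieces. Outside an event of probability $O(n^{-k})$ for every $k$,

$$\Big|\omega_n(I)-2\int_I\frac{dx}p\Big|\le n^{1/100}\sqrt{|I|/n}.$$

Apply this to the whole interval and to a partition into equal arcs of length of order $n^{-9/10}$. For $N=O(n^{4/5})$ we obtain $\sqrt N(\theta_{1n}-2\theta_1)\to0$, as well as (8) and (9) with $q=2/p$.

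We turn to the bias. For smooth $f$,

$$\sum_j\Delta_jf(x_j)-\int f=\int f'A-(\pi-x_n)f(\pi).$$

Taking $f=\mu e^{-ikx}$ gives

$$\big\|r_N+(S_N(\mu A))'\big\|\le C\sqrt N\,\ell.\tag{12}$$

In particular $\|r_N\|\le CN\ell$. So $nN^{-1/2}\|r_N\|^2\to0$ if $N\le n^{3/5}$.

For $n^{3/5}\le N\le n^{9/10}$ we shall prove that

$$\|r_N\|^2=\frac{2N^3}{3\pi n^3}\Big(\int\frac{\mu^2}{p^3}\,dx+o_P(1)\Big).\tag{13}$$

The square of the right side of (12) is $o(N^3/n^3)$. The Fourier coefficients of $\mu/p$ are $O(1/|k|)$, so (11) gives

$$\|(S_N(\mu\,EA))'\|^2=O(N/n^2+N^2\ell^3)=o(N^3/n^3).$$

It remains to study, with $X=\mu\cdot(A-EA)$,

$$G=\|(S_NX)'\|^2=-\iint K_N''(y-z)X(y)X(z)\,dy\,dz.$$

For $y<z$, we have $A^*(z)=A^*(y)+z-y$ if $[y,z)$ is empty. Otherwise $A^*(z)$ is determined by the process in $[y,z)$. Hence

$$\operatorname{cov}(A^*(y),A^*(z))=e^{-n(F(z)-F(y))}DA^*(y).$$

The covariance of $A$ differs from this by $O(e^{-mn\ell})$ and vanishes for $z-y>\ell$. Since $N\ell\to0$, we have $-K_N''(u)\sim N^3/(3\pi)$ uniformly for $|u|\le\ell$. By (11),

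$$EG=\frac{N^3}{3\pi}\cdot\frac2{n^3}\Big(\int\frac{\mu^2}{p^3}\,dx+o(1)\Big).$$

To bound $DG$, cut $[-\pi,\pi]$ into equal cells of length between $\ell$ and $2\ell$, and let $G_{ab}$ be the part of $G$ coming from cells $a$ and $b$. The process $X$ is centered, and its restrictions to two families of cells are independent if no cell of one equals or adjoins a cell of the other. So $G_{ab}$ and $G_{a'b'}$ are uncorrelated unless $a',b'$ lie within three cells of $a,b$ in one order or the other.

Using $|X|\le C\ell$ and $|K_N''(u)|\le CN^3/(1+N|u|)$, we find

$$DG\le C\sum_{a,b}EG_{ab}^2\le C\ell^6N^5=C\,\frac{\ln^{12}n}N\Big(\frac{N^3}{n^3}\Big)^2.$$

Since $N^{-1}\ln^{12}n=o(n^{-1/2})$, Chebyshev's inequality proves (13).

The first assertion now follows from Lemma 2. For the second, (13) gives $b_n\to\infty$ in probability when $N\le n^{9/10}$. For larger $N=O(n)$, use the fact that $\|r_N\|$ increases with $N$ and apply (13) with $\lfloor n^{9/10}\rfloor$ harmonics. $\square$

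We now allow arbitrary nonnegative weights. The next lemma shows that gaps longer than the wavelength $2\pi/N$ always cause an error. Its test function is an analogue of the polynomial used in [7].

**Lemma 3.** *Let $a>\pi$, and let $H$ be the set of points of the circle at distance at least $a/N$ from all of $x_1,\dots,x_n$. For $\mu\equiv1$ and any nonnegative weights, $\|r_N\|^2\ge|H|/C$, where $C$ depends only on $a$.*

*Proof.* The function $v(u)=\cos(u/2)/(\pi^2-u^2)$ is a multiple of the Fourier transform of $\cos\pi s$ restricted to $|s|\le1/2$. Plancherel's theorem gives $\int_{\mathbb R}u^2v^2=\pi^2\int_{\mathbb R}v^2$. Hence

$$\tau(u)=(a^2-u^2)v^2(u)$$

is integrable and has positive integral. It is nonpositive for $|u|\ge a$, and its Fourier transform vanishes outside $(-1,1)$.

Its periodization $\tau_N(x)=\sum_lN\tau(N(x+2\pi l))$ is a polynomial of degree at most $N$. For $y\in H$ all the values $\tau_N(x_j-y)$ are nonpositive, so (6) gives

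$$\int\tau_N(x-y)r_N(x)\,dx\le-\int_{\mathbb R}\tau.$$

By Young's inequality, $|H|^{1/2}\int_{\mathbb R}\tau\le\|r_N\|\int_{\mathbb R}|\tau|$. $\square$

In the other direction, we show that holes of any shape are harmless if their total length in each long window is less than one wavelength. The idea is to shift a regular grid until it misses them. It is suggested by Babenko's theorem [10] that a polynomial of degree $N$ with zero mean is nonnegative on a set of measure at least $2\pi/(N+1)$. The final duality step follows [6].

**Lemma 4.** *For $\delta,\rho\in(0,1)$ there are $M\ge1$ and $\eta\in(0,\rho)$ such that the following holds for all large integers $R$. Let the circle be divided into arcs (cells) of length at most $\eta/R$, and let $\Gamma$ be a union of cells with*

$$|\Gamma\cap J|\le(1-\delta)\,2\pi/R\quad\text{for every arc }J\text{ of length }M/R.\tag{14}$$

*Let each cell $I$ outside $\Gamma$ carry a probability measure $\lambda_I$. Then there is a function $\phi$ with $0\le\phi\le4/\delta$ such that the measure $\nu=\phi\sum_I|I|\lambda_I$ satisfies $\int t\,d\nu=\int t$ for all polynomials $t$ of degree at most $R$. Moreover, $|\phi-1|\le\rho$ on every cell at distance more than $M/R$ from $\Gamma$.*

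*Proof.* Choose an integer $R'$ between $(1+\delta/3)R$ and $(1+\delta/2)R$, and put $d=2\pi/R'$. Take a partition of unity by hat functions $\chi_k$ with equally spaced vertices, the spacing being between $M/(4R)$ and $M/(2R)$. Let $J_k$ be the support of $\chi_k$. Then

$$\sum_k|\chi_k(x)-\chi_k(y)|\le8R|x-y|/M.\tag{15}$$

By (14), $|\Gamma\cap J_k|\le(1-\delta/2)d$. The complement of $(\Gamma\cap J_k)+d\mathbb Z$ therefore fills at least a proportion $\delta/2$ of each period. Let $g_k$ be its indicator divided by this proportion, and put

$$g=\sum_k\chi_kg_k.$$

Then $0\le g\le2/\delta$. Also $g=0$ on $\Gamma$, and $g=1$ at distance more than $M/R$ from $\Gamma$.

We first show that $g\,dx$ is almost exact. Take an even Schwartz function $V$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $(-1-\delta/3,1+\delta/3)$. Put $V_Rf(x)=\int_{\mathbb R}V(u)f(x-u/R)\,du$. The frequencies of $g_k-1$ are nonzero multiples of $R'$, so $V_R(g_k-1)=0$. Consequently

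$$V_R(g-1)(x)=\sum_k\int_{\mathbb R}V(u)\big[\chi_k(x-u/R)-\chi_k(x)\big](g_k-1)(x-u/R)\,du.$$

By (15), this is at most $C_\delta/M$ in modulus, where $C_\delta$ depends only on $\delta$. Since $V_Rt=t$ for $t$ of degree at most $R$,

$$\Big|\int tg-\int t\Big|\le\frac{C_\delta}M\int|t|.\tag{16}$$

Next we show that $g\,dx$ controls the $L_1$ norm. If $M\ge48\pi$, then on every arc of length $d$ some $\chi_k$ is at least $1/3$ throughout. So $g\ge1/3$ on at least a proportion $\delta/2$ of that arc.

We use the Logvinenko–Sereda theorem in the form proved in [11]: if $W\subset\mathbb R$ fills at least a proportion $\gamma$ of every interval of length $2\pi$, then $\int_{\mathbb R}|f|\le C(\gamma)\int_W|f|$ for every integrable $f$ whose Fourier transform vanishes outside $[-2,2]$. Apply it with $\gamma=\delta/3$ and

$$W=\{u:g(u/R)\ge1/3\},\qquad f(u)=t(u/R)\,u^{-2}\sin^2(su/2),\quad0<s<1.$$

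Dividing by $s$ and letting $s\to0$ gives

$$\int|t|\le C_\delta\int|t|g.\tag{17}$$

Finally, put $\nu_1=\sum_I(\int_Ig)\lambda_I$. For both $f=t$ and $f=|t|$,

$$\Big|\int f\,d\nu_1-\int fg\Big|\le\frac{2\eta}{\delta R}\int|t'|\le\frac{2\eta}\delta\int|t|.$$

Together with (16) and (17), this shows that for large $M$ and small $\eta$

$$\Big|\int t-\int t\,d\nu_1\Big|\le\rho\int|t|\,d\nu_1.$$

By the Hahn–Banach theorem in $L_1(\nu_1)$, there is $\phi_0$ with $|\phi_0|\le\rho$ and $\int t=\int t(1+\phi_0)\,d\nu_1$ for all such $t$. Take $\nu=(1+\phi_0)\nu_1$. $\square$

To make $\nu$ a measurable function of the design below, choose the $\phi_0$ of least $L_2(\nu_1)$ norm.

**Theorem 3.** *Let the design be random.*

(i) *If (4) holds and $\limsup N\ln n/n<4\pi m$, there are nonnegative weights such that for every $\mu\in\mathcal M$*

$$\sqrt{2N+1}\,(T_{nN}-\theta_{1n})\xrightarrow{d}\mathcal N(0,\theta_2).$$

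(ii) *If $\liminf N\ln n/n>4\pi m$, the limit theorem breaks down at $\mu\equiv1$ for every choice of nonnegative weights.*

*Proof.* (i) Choose $c'<4\pi m$ with $N\le c'n/\ln n$ for large $n$. Then choose $\delta>0$ so small that

$$\gamma=2\pi m\,\frac{(1-\delta)^2}{1+\delta}>\frac{c'}2.$$

Put $R=N+\lfloor\delta N\rfloor$. For the moment fix $\rho<1/2$, and take $M$ and $\eta$ from Lemma 4. Divide the circle into equal cells of length $h\in[\eta/(2R),\eta/R]$, and let $n_I$ be the number of design points in $I$.

Choose $s>0$ and $\kappa\in(0,m/2)$ with $m(1-e^{-s})-s\kappa\ge(1-\delta)m$. Call a cell *poor* if $n_I<\kappa nh$. By the exponential Markov inequality, given cells of total length $u$ are all poor with probability at most

$$e^{s\kappa nu}\big(1-mu(1-e^{-s})\big)^n\le e^{-(1-\delta)mnu}.$$

Call a poor cell *exceptional* if the poor cells within distance $M/R$ of it, itself included, have total length greater than $(1-\delta)2\pi/R$. The number of cells within that distance is bounded in terms of $M$ and $\eta$. A union bound over their subsets gives

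$$P\{I\text{ is exceptional}\}\le C_\rho e^{-\gamma n/N}.\tag{18}$$

Let $B$ be the union of the exceptional cells. Writing $z=n/N\ge(\ln n)/c'$, we obtain

$$nN^{-1/2}E|B|\le C_\rho\sqrt{nz}\,e^{-\gamma z}\to0.\tag{19}$$

The union $\Gamma$ of the other poor cells satisfies (14). Apply Lemma 4, taking $\lambda_I$ to be normalized Lebesgue measure on exceptional cells and the uniform distribution on the design points of $I$ for cells that are not poor. Define $w_j=\nu(\{x_j\})$, and let $\nu_w$ be the measure with these masses.

Then $w_j\le4/(\delta\kappa n)$ and $\nu_w(I)\le4h/\delta$ for each cell. So both $\nu_w$ and $\omega_n$ satisfy (8), with a constant independent of $\rho$. The difference $\nu-\nu_w$ has a density bounded by $4/\delta$ and supported in $B$.

Write $\mu_1=S_{R-N}\mu$ and $\mu_2=\mu-\mu_1$. The functions $\mu_1$ are uniformly bounded, and $\|\mu_2\|+N^{-1}\|\mu_2'\|=o(N^{-2})$. If $t$ has degree at most $N$, then $\nu$ integrates $t\mu_1$ exactly. Thus (6) becomes

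$$\int t\,r_N=-\int_Bt\mu_1\,d\nu+\int t\mu_2\,d\nu_w-\int t\mu_2.$$

The Cauchy–Schwarz inequality and (10) give

$$\|r_N\|\le C|B|^{1/2}+o(N^{-2}),\tag{20}$$

uniformly in $\rho$.

Since $nh\to\infty$, with probability tending to one, uniformly in $I$, there is no poor cell within distance $M/R$ of $I$ and $n_I=(1+O(\rho))\,n\int_Ip$. On this event, for large $n$,

$$\omega_n(I)=(1+O(\rho))\frac{nh^2}{n_I}=(1+O(\rho))\int_I\frac{dx}p.$$

In all cases $\omega_n(I)\le Ch$. Therefore

$$\limsup_{n\to\infty}E\sum_I\Big|\omega_n(I)-\int_I\frac{dx}p\Big|\le C\rho.$$

Now let $\rho=\rho_n\to0$ so slowly that Lemma 4 still applies, the left side of (19) still tends to zero, and the last expectation tends to zero. This choice does not involve $\mu$. Then (9) holds in probability with $q=1/p$, and $b_n\to0$ in probability by (4) and (20). Lemma 2 proves (i).

(ii) We prove a slightly more general fact. Suppose that $N\ge c'n/\ln n$ and $2\pi m/c'<\beta<1$. Then, with probability tending to one,

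$$\|r_N\|^2\ge n^{-\beta}\quad\text{for }\mu\equiv1\text{ and all nonnegative weights}.\tag{21}$$

Put $N'=\lfloor c'n/\ln n\rfloor$, so that $\|r_N\|\ge\|r_{N'}\|$. Choose $a'>a>\pi$ and $m'>m$ with $\beta'=2a'm'/c'<\beta$. Take an interval on which $p\le m'$, and place in it at least $N'/C$ disjoint cells of length $2a'/N'$.

Each cell is empty with probability at least $(1-2a'm'/N')^n=n^{-\beta'+o(1)}$. These events are negatively correlated, because $(1-u-v)^n\le(1-u)^n(1-v)^n$. The number of empty cells thus has variance at most its mean, and the mean tends to infinity. So this number is at least $N'n^{-\beta'+o(1)}$ with probability tending to one.

Each empty cell contributes $2(a'-a)/N'$ to the set $H$ of Lemma 3, applied with $N'$ harmonics. This proves (21).

Under the hypothesis of (ii) we can take $\beta<1/2$. Since $N=O(n)$, we get $b_n\ge n^{1/2-\beta}/C\to\infty$ with probability tending to one. $\square$

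The same estimates give the threshold for exact positive quadrature, which is half of that in Theorem 3.

**Corollary.** *For a random design, the probability that some nonnegative weights integrate all polynomials of degree at most $N$ exactly tends to $1$ if $\limsup N\ln n/n<2\pi m$. It tends to $0$ if $\liminf N\ln n/n>2\pi m$.*

*Proof.* In the first case, the construction in Theorem 3(i) can be carried out with $\gamma>c'$ and fixed $\rho$. By (18), $P\{B\ne\emptyset\}\le CNe^{-\gamma n/N}\to0$. When $B$ is empty, $\nu_w=\nu$ is exact. The second case follows from (21). $\square$

**Remark.** The thresholds concern the deviation of $\mu_{nN}$ from $\mu$. The deviation from $E\mu_{nN}$, also studied in [3], contains no term $b_n$. We have not decided the boundary cases $N\sim2\pi mn$ in Theorem 1 and $N\sim4\pi mn/\ln n$ in Theorem 3. Lemma 3 uses the sign of the weights, so Theorem 3(ii) makes no claim about signed weights under a random design.

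## References

1. M.B. Priestley and M.T. Chao, Non-parametric function fitting. *J. Roy. Statist. Soc. Ser. B* **34**(1972), 385-392.

2. R.L. Eubank, J.D. Hart, and P. Speckman, Trigonometric series regression estimators with an application to partially linear models. *J. Multivariate Anal.* **32**(1990), 70-83.

3. E. Nadaraya, Limit distribution of the integrated squared error of trigonometric series regression estimator. *Georgian Math. J.* **1**(1994), No. 2, 197-212.

4. P. de Jong, A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**(1987), 261-277.

5. M.C. Jones, S.J. Davies, and B.U. Park, Versions of kernel-type regression estimators. *J. Amer. Statist. Assoc.* **89**(1994), 825-832.

6. H.N. Mhaskar, F.J. Narcowich, and J.D. Ward, Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* **70**(2001), 1113-1130.

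7. V.A. Yudin, Coverings of a sphere, and extremal properties of orthogonal polynomials. *Discrete Math. Appl.* **5**(1995), 371-379.

8. A. Zygmund, Trigonometric series, vols. 1, 2. *Cambridge University Press, Cambridge,* 1959.

9. S.W. Graham and G. Kolesnik, Van der Corput's method of exponential sums. *Cambridge University Press, Cambridge,* 1991.

10. A.G. Babenko, An extremal problem for polynomials. *Math. Notes* **35**(1984), 181-186.

11. O. Kovrijkine, Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.* **129**(2001), 3037-3047.
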